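\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,float}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal R}
\newcommand{\ST}{\operatorname{ST}}
\newcommand{\ind}{\mathbf 1}
\title{\bfseries Component Fairness and Toll Sharing on Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Component fairness equalizes the average losses on the two sides of a closed link. It characterizes the average tree solution on cycle-free graphs and Segments Compensated Sharing on a line highway, but closing a link on a cycle separates nothing. We assign each player fractionally to the two sides, using the probabilities that a random walk reaches each endpoint first, and extend both characterizations to all graphs. When a closure cancels routes, sub-highway efficiency and component fairness characterize a core-selecting rule that pays each toll to the segment where a random walk first enters the route. When a closure deletes a link from a graph game, component efficiency and component fairness characterize the average of the hierarchical outcomes over all rooted spanning trees. We then prove three converse results. Among lotteries defined by positive, label-independent tree weights common to all graphs, only the uniform lottery satisfies component fairness for any choice of sides. Among sides that determine a unique toll rule on every connected graph, symmetry and independence of links inside a route select the random-walk sides. On a fixed 2-connected graph where every connected subgraph is a route, the sides that determine a unique rule for all weights, with nonnegative payments, are exactly those generated by irreducible Markov chains. Such sides can be chosen to be ordinary connected sets if and only if the graph is Hamiltonian.
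\end{abstract}

\section{Introduction}

Closing a connection between two highway segments affects the toll income of many operators. On a line, the closure divides the operators into two groups, and one can require that the groups lose the same amount on average. This principle is known as component fairness. On a network with cycles the operators may all remain connected after the closure. The principle then has no evident meaning, since there are no groups to compare.

\subsection{Related literature and contribution}

\citet{myerson1977} characterizes his value on all communication graphs by component efficiency and equal losses for the two endpoints of a deleted link. \citet{herings2008} replace the endpoints by the two resulting components and characterize the average tree solution, which averages the hierarchical outcomes of \citet{demange2004}. Their theorem concerns cycle-free graphs, as do the weighted version of \citet{beal2012} and the parameterized version of \citet{ryuo2012}. \citet{herings2010} extend the solution to all graphs by averaging over a class of admissible trees. \citet{baron2011} identify these as the depth-first search trees. They also characterize the average over any prescribed set of rooted spanning trees, using an axiom stated in terms of that set. We know of no earlier extension of the component fairness characterization to arbitrary graphs.

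The same gap appears in the toll allocation problem of \citet{wu2024}. On a line, \citet[Theorem 5.2]{soto2025} characterize Segments Compensated Sharing (SCS) by sub-highway efficiency and toll component fairness. \citet{shan2026} extend SCS to general networks by a weighted average over depth-first search trees, with the tree probabilities taken as given. They leave open how component fairness can be extended, how the tree probabilities and their surcharge shortcuts can be justified, and whether settlements identify such inputs.

We extend both characterizations to all graphs with a single definition of the sides of a link. We also determine, in the three settings described in the abstract, how much freedom the extension leaves. The depth-first average turns out not to be component fair in general, whichever sides are used.

The tools are classical. Hitting probabilities, their electrical interpretation and Kirchhoff's formula in terms of two-component forests are treated by \citet{doyle1984} and \citet{lyons2016}. Our uniqueness proofs start from Myerson's induction on links. The average over all rooted spanning trees belongs to the family of \citet{baron2011}, and our contribution is its characterization. First-entry probabilities also define the Markov chain choice model of \citet{blanchet2016}. Recovering a chain from a nonnegativity requirement is in the spirit of the finite potential theory of \citet{choquet1956}.

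\subsection{Approach and organization}

The main difficulty is existence. A connected graph with $n$ players has at least $n-1$ links, and each link supplies one fairness equation. Together with efficiency, these equations exactly determine the payoffs on a tree. Every further link adds an equation without adding an unknown. We show that the random-walk sides make the additional equations consistent under both kinds of closure. The converse results use the same surplus of equations to restrict the possible alternatives.

Section~\ref{sec:prelim} recalls graph games and random walks. Section~\ref{sec:model} defines routes, sides and the allocation rules. Section~\ref{sec:axioms} gives the two characterizations, and Section~\ref{sec:converse} gives the converse results. Section~\ref{sec:example} works through a ring network, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:independence} examines the independence of the axioms.

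\section{Cooperative game and random walk preliminaries}\label{sec:prelim}

\subsection{Graph games and hierarchical outcomes}

Let $N$ be a set of $n\ge2$ players. A weight vector $w$ has positive entries summing to one. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. The indicator vector of $S$ is $\ind_S$, and $\delta_i=\ind_{\{i\}}$. Functions on $N$ are identified with vectors, and $x\cdot y$ is the inner product.

A graph game $(v,H)$ consists of a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$ and a simple undirected graph $H$ on $N$. A value assigns a vector $f(v,H)\in\mathbb R^N$ to every graph game. A link is a bridge if its deletion splits its component. A graph is 2-connected if it has at least three vertices and is connected after the removal of any one vertex.

Let $T$ be a tree on $C\subseteq N$ with root $z$, and let $D_i$ consist of $i$ and its descendants. The hierarchical outcome $m^{T,z}(v)$ pays $i$ the amount $v(D_i)-\sum_jv(D_j)$, where $j$ ranges over the children of $i$. The weighted average tree allocation of $T$ is
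\begin{equation}\label{eq:at}
x^T(v)=\sum_{z\in C}\frac{w_z}{w(C)}\,m^{T,z}(v).
\end{equation}
Equal weights give the solution of \citet{herings2008}.

\subsection{Chains and harmonic functions}

A \emph{chain} is an irreducible stochastic matrix $P$ with zero diagonal. The simple random walk on a connected graph is the chain that moves to a uniformly chosen neighbour. For nonempty $A\subseteq N$, let $\eta^A(z,i)$ be the probability that the chain started at $z$ first visits $A$ at $i$. Time zero counts as a visit. For distinct $a,b$, put
\begin{equation}\label{eq:hitting}
h_P^{ab}(z)=\eta^{\{a,b\}}(z,a).
\end{equation}

A function $u$ is harmonic at $z$ if $u(z)=\sum_yP(z,y)u(y)$. We use the standard fact that $u$ is harmonic at every state outside $A$ if and only if
\begin{equation}\label{eq:dirichlet}
u(z)=\sum_{i\in A}\eta^A(z,i)\,u(i)\qquad\text{for all }z.
\end{equation}
In particular, a function that is harmonic at all but at most one state is constant. Moreover, $h_P^{ab}$ is the unique function that is harmonic outside $\{a,b\}$, equals one at $a$ and equals zero at $b$.

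\begin{proposition}[Determination by hitting probabilities]\label{prop:determine}
Let $P$ be a chain on $N$ and let $\Gamma$ be any graph on $N$. Suppose that $d\in\mathbb R^N$ satisfies $d(C)=0$ for every component $C$ of $\Gamma$ and $h_P^{ab}\cdot d=0$ for every link $ab$ of $\Gamma$. Then $d=0$.
\end{proposition}

\section{Network model and allocation rules}\label{sec:model}

\subsection{Routes and revenues}

In the toll model the players are segments and $H$ is a connected communication graph. A \emph{route} $r=(A_r,L_r)$ is a nonempty connected subgraph of $H$, with segment set $A_r$ and link set $L_r$. It is \emph{simple} if it is a path. Other routes describe journeys that revisit segments. Given a route family $\R$, a profile $t\in\mathbb R_+^{\R}$ lists the route revenues. A \emph{rule} assigns a vector $x(t)\in\mathbb R^N$ to each profile. We do not make nonnegativity part of this definition. The route game is $v_t(S)=\sum_{r:A_r\subseteq S}t_r$.

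Each revenue component of \citet{shan2026} fits this model. For mileage revenue, $H$ is the line graph of the road network and $w$ is proportional to weighted length. For surcharge revenue, $H$ is their shortcut graph on the positive-surcharge segments and $w$ is proportional to the surcharges. In both cases the eligible segments of a physical route, in their order of use, form a simple route of $H$.

\subsection{The sides of a link}

A \emph{side system} for a connected graph with vertex set $C$ gives, for each link $ab$, functions $h^{ab},h^{ba}:C\to[0,1]$ with
\[
h^{ab}+h^{ba}=\ind_C,\qquad h^{ab}(a)=1,\qquad h^{ab}(b)=0.
\]
If $ab$ is a bridge, $h^{ab}$ must be the indicator of the component containing $a$ after its deletion. The number $h^{ab}(z)$ is the degree to which $z$ is on the side of $a$. Sides are a feature of the network and do not depend on weights, revenues or worths. We write $h^e$ when the orientation of the link $e$ is immaterial.

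A vector of losses $\ell\in\mathbb R^C$ is \emph{balanced at $ab$} if the two sides have the same loss per unit of weight:
\begin{equation}\label{eq:balance}
\frac{h^{ab}\cdot\ell}{h^{ab}\cdot w}=\frac{h^{ba}\cdot\ell}{h^{ba}\cdot w}.
\end{equation}
Here the inner products are taken over $C$. Equivalently, $h^{ab}\cdot\ell=\ell(C)\,(h^{ab}\cdot w)/w(C)$. At a bridge with equal weights, this is the comparison of \citet{herings2008}.

A chain $P$ is \emph{compatible} with $H$ if the functions $h_P^{ab}$ form a side system. This holds whenever $P$ moves only along links, and for every chain if $H$ has no bridge. The \emph{electrical sides} are those of the simple random walk. They are the voltages obtained by making every link a unit resistor and holding $a$ at one and $b$ at zero.

\subsection{Harmonic sharing and the spanning tree value}

The \emph{first-entry rule} of a chain $P$ is
\begin{equation}\label{eq:first-entry}
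x_i^P(t)=\sum_{r:\,i\in A_r}t_r\sum_{z\in N}w_z\,\eta^{A_r}(z,i).
\end{equation}
Each segment starts with a claim $w_z$ on the toll of a route. Segments on the route keep their claims, and the other claims move through the network until they reach the route. For the simple random walk we call \eqref{eq:first-entry} \emph{Segments Harmonic Sharing} (SHS). It is computed by solving one linear system for each route. On a line with equal weights, a route $[a,b]$ with $a<b$ gives the shares $a/n$ and $(n-b+1)/n$ to its ends and $1/n$ to each interior segment. Thus SHS extends SCS.

For graph games, let $\mathcal T(H)$ be the set of spanning trees of a connected graph $H$. The \emph{spanning tree value} is defined on each component $C$ of an arbitrary graph $H$ by
\begin{equation}\label{eq:st}
\ST(v,H)|_C=\frac1{|\mathcal T(H[C])|}\sum_{T\in\mathcal T(H[C])}x^T(v).
\end{equation}
With equal weights, it averages the hierarchical outcomes over all rooted spanning trees of the component.

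\section{Two axiomatic characterizations}\label{sec:axioms}

\subsection{Sub-highway efficiency and route cancellation}

A \emph{sub-highway} of a profile is a nonempty set that is connected in $H$ and contains every positive-revenue route that it meets. For a link $e$, the profile $t^{-e}$ sets $t_r$ to zero when $e\in L_r$ and leaves the other revenues unchanged.

\paragraph{Sub-highway efficiency.}
For every profile $t$ and every sub-highway $C$, $\sum_{i\in C}x_i(t)=v_t(C)$.

\paragraph{Toll component fairness.}
For every profile $t$ and every link $e$, the vector $x(t)-x(t^{-e})$ is balanced at $e$.

\begin{theorem}[Characterization of harmonic sharing]\label{thm:cancel}
On every connected graph, for every route family and weight vector, SHS is the unique rule satisfying sub-highway efficiency and toll component fairness with the electrical sides. More generally, for every compatible chain $P$, the rule $x^P$ is the unique rule satisfying these axioms with the sides $h_P$. The vector $x^P(t)$ is nonnegative and lies in the core of $v_t$.
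\end{theorem}

On a line with equal weights, this is Theorem 5.2 of \citet{soto2025}.

The general form also accounts for the surcharge shortcuts. Run the simple random walk on the full line graph and record only its visits to positive-surcharge segments, omitting consecutive repetitions. If there are at least two such segments, the result is a chain. It can move from $i$ to $j$ exactly when a path joins them through zero-surcharge segments alone. These pairs are the links of the shortcut graph of \citet{shan2026}, and Theorem~\ref{thm:cancel} applies to this chain.

\subsection{Component efficiency and link deletion}

Now let every connected graph on a subset of $N$ have a side system. The closure removes the link from the graph and leaves the game unchanged.

\paragraph{Component efficiency.}
For every graph game and every component $C$, $\sum_{i\in C}f_i(v,H)=v(C)$.

\paragraph{Component fairness.}
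For every graph game and every link $e$ in a component $C$, the restriction of $f(v,H)-f(v,H-e)$ to $C$ is balanced at $e$ for the sides of $H[C]$.

\medskip
If $e$ is not a bridge, the total loss is zero under component efficiency. Component fairness then says that the deletion causes no net transfer between the two sides.

\begin{theorem}[Characterization of the spanning tree value]\label{thm:delete}
On the class of all graph games on $N$, for every weight vector, $\ST$ is the unique value satisfying component efficiency and component fairness with the electrical sides.
\end{theorem}

Restricted to cycle-free graphs and equal weights, this is the characterization of \citet{herings2008}. On graphs with cycles the two kinds of closure lead to different allocations. SHS pays only segments on the route, whereas $\ST$ can pay a player who contributes nothing to any coalition. The next result shows that no choice of sides avoids this. Let $u_A$ be the unanimity game, in which a coalition has worth one if it contains $A$ and zero otherwise.

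\begin{proposition}[Null players under link deletion]\label{prop:triangle}
Let $n=3$ and let the weights be equal. For no side system on the triangle is there a value that satisfies component efficiency and component fairness and pays zero to the third player in all three games $u_{\{i,j\}}$ on the triangle.
\end{proposition}

The depth-first solution of \citet{herings2010} is the Shapley value on a triangle, and so pays zero to the third player. It therefore fails component fairness for every choice of sides. For toll settlement, where unused segments should receive nothing, the proposition supports the use of route cancellation.

\section{Determining the tree probabilities and the sides}\label{sec:converse}

\subsection{Tree probabilities}

Let $\omega$ assign a positive number to every tree on $N$, with equal numbers for isomorphic trees. For connected $H$, define
\begin{equation}\label{eq:lottery}
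f^\omega(v,H)=\frac{\sum_{T\in\mathcal T(H)}\omega(T)\,x^T(v)}{\sum_{T\in\mathcal T(H)}\omega(T)}.
\end{equation}
A lottery of this kind may favour any shape of tree, such as paths or stars. Deleting a link discards the trees that use it and preserves the relative probabilities of the others.

\paragraph{Existence of a fair comparison.}
For every connected $H$ on $N$ and every link $ab$ that is not a bridge, there is $\lambda\in\mathbb R^N$ with $\lambda_a\ne\lambda_b$ such that
\[
\lambda\cdot\bigl(f(v,H)-f(v,H-ab)\bigr)=0\qquad\text{for every }v.
\]

For a component efficient value, component fairness with any sides implies this property, with $\lambda=h^{ab}$. So does Myerson's fairness, with $\lambda=\delta_a-\delta_b$. No relation is required between the comparisons at different links or in different graphs.

\begin{theorem}[Uniqueness of the tree lottery]\label{thm:lottery}
Fix any weight vector. A value $f^\omega$ of the form \eqref{eq:lottery} satisfies existence of a fair comparison if and only if $\omega$ is constant.
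\end{theorem}

\subsection{Sides on variable networks}

We return to route cancellation. Consider rules defined for all connected graphs $H$ on $N$ and all weights $w$, with $\R$ the family of all simple routes of $H$. Write $p(H,w,r)$ for the allocation of a unit toll on route $r$ when all other revenues are zero.

\paragraph{Independence of internal links.}
Let $r$ and $r'$ be simple routes of $H$ and $H'$ with the same segment set $A$. If $H$ and $H'$ differ only in links with both ends in $A$, then $p(H,w,r)=p(H',w,r')$.

\paragraph{Symmetry.}
If the weights are equal and $i,j\in A_r$ have the same neighbours outside $\{i,j\}$, then $p_i(H,w,r)=p_j(H,w,r)$.

\medskip
The first axiom says that a toll is divided without regard to the way its own segments are connected to one another. Both axioms hold for the equal and weighted proportional rules of \citet{shan2026}.

\begin{theorem}[Uniqueness of the sides]\label{thm:sides}
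Suppose that each connected graph on $N$ has a side system for which, at every weight vector, exactly one rule on the simple routes satisfies sub-highway efficiency and toll component fairness. These rules satisfy independence of internal links and symmetry if and only if all the side systems are electrical. In that case the rules are SHS.
\end{theorem}

None of the hypotheses refers to a random walk, a tree or a lottery, and nonnegativity is not assumed.

\subsection{All sides on a fixed network}

Fix a 2-connected graph $H$ and let $\R$ contain all its connected subgraphs. Call a side system \emph{viable} if, for every weight vector, exactly one rule satisfies sub-highway efficiency and toll component fairness, and this rule is nonnegative.

\begin{theorem}[Classification and identification]\label{thm:classify}
In this setting, a side system is viable if and only if it equals $h_P$ for a chain $P$ on $N$. The rule is then $x^P$. The chain is unique, and $n+1$ settlements identify both the weights and the chain:
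\begin{equation}\label{eq:identify}
w=p(H,w,H),\qquad P(z,y)=\frac{p_y(H,w,H-z)-w_y}{w_z}\quad(y\ne z).
\end{equation}
\end{theorem}

The chain need not move along links. For example, the chain that jumps uniformly to another segment places every third segment equally on both sides. With equal weights it gives equal division of each toll.

One might prefer to keep the original form of the axiom, in which the sides are two complementary connected sets. The classification shows exactly when this is possible.

\begin{corollary}[Ordinary sides]\label{cor:hamilton}
In the same setting, there is a viable side system in which both sides of every link are indicators of connected sets if and only if $H$ has a Hamiltonian cycle.
\end{corollary}

For example, join two cities by three roads of three segments each. The line graph consists of two triangles joined by three paths. A Hamiltonian cycle would have to use all three paths, and so pass between the triangles an odd number of times. This network therefore has no viable system of ordinary connected sides.

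\section{Numerical illustration on a cyclic highway network}\label{sec:example}

We use the mileage data of scenario A in \citet{shan2026}. The communication graph is the cycle $e_1e_2e_4e_3$, and the weights of $e_1,\dots,e_4$ are proportional to $(2,4,3,3)$. The routes $\{e_1,e_2\}$, $\{e_3,e_4\}$ and $\{e_1,e_3\}$ earn 600, 480 and 200. Table~\ref{tab:results} compares SHS with their Weighted Proportional Sharing (WPS) rule and their depth-first extension of SCS.

\begin{table}[H]
\centering
\caption{Division of the mileage revenue of 1,280, rounded to two decimals.}
\label{tab:results}
\begin{tabular}{lrrrr}
\toprule
Rule & $e_1$ & $e_2$ & $e_3$ & $e_4$\\
\midrule
WPS & 280.00 & 400.00 & 360.00 & 240.00\\
Depth-first SCS & 341.67 & 350.00 & 348.33 & 240.00\\
SHS & 344.44 & 350.00 & 332.22 & 253.33\\
\bottomrule
\end{tabular}
\end{table}

At the link $e_3e_4$, the electrical side of $e_3$ is $(2/3,1/3,1,0)$. In the unnormalized weights, the two sides weigh $17/3$ and $19/3$. Closing the link reduces the SHS payments to $e_3$ and $e_4$ by $680/3$ and $760/3$. Each side loses 40 per unit of weight.

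No side system makes depth-first SCS toll component fair on this ring for all weights and simple routes. That rule divides the weight outside a route equally between the two ends of the route. Fairness on the route $e_1e_2$ for all weights therefore forces the side of $e_1$ to be $h=(1,0,1/2,1/2)$. On the route $e_1e_2e_4$, the allocation $p$ of a unit toll then satisfies $h\cdot p-h\cdot w=w_{e_3}/4\ne0$.

\section{Conclusions and further extensions}\label{sec:conclusion}

Component fairness extends to all communication graphs once players may belong fractionally to the sides of a link. The same electrical sides characterize harmonic sharing under route cancellation and the spanning tree value under link deletion. The converse results derive the sides and the tree probabilities from axioms.

\paragraph{Scope and open questions.}
Theorem~\ref{thm:lottery} concerns tree weights that are common to all graphs, and does not cover arbitrary graph-dependent lotteries. Theorem~\ref{thm:sides} uses only simple routes, but ranges over communication graphs that need not be line graphs. Theorem~\ref{thm:classify} and Corollary~\ref{cor:hamilton} use one graph, but admit routes that are not simple. We have not classified the possible sides on a single road network with simple routes only. Theorems~\ref{thm:cancel} and~\ref{thm:delete} have none of these restrictions. Throughout the toll model, cancelled trips are not reassigned to other routes.

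\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:determine}}

Let $\pi$ be the stationary distribution and put $Q=\operatorname{diag}(\pi)(I-P)$. The rows and columns of $Q$ sum to zero. By irreducibility its kernel consists of the constant vectors. Hence the image of $Q^{\mathsf T}$ is the space of vectors with zero sum, and $d=Q^{\mathsf T}u$ for some $u$.

The vector $Qh_P^{ab}$ vanishes outside $\{a,b\}$ and has zero sum. It is nonzero because $h_P^{ab}$ is not constant. Thus it equals $c(\delta_a-\delta_b)$ with $c\ne0$, and $h_P^{ab}\cdot d=c(u_a-u_b)$. It follows that $u$ is constant on each component of $\Gamma$. Since $d$ sums to zero on each component,
\[
0=u\cdot d=u\cdot Qu=\frac12\sum_{i,j}\pi_iP(i,j)(u_i-u_j)^2 .
\]
By irreducibility $u$ is constant, so $d=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cancel}}

\paragraph{Existence.}
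The vector $p^r=\sum_zw_z\eta^{A_r}(z,\cdot)$ is a probability vector on $A_r$, and $x^P(t)=\sum_rt_rp^r$. This gives nonnegativity, sub-highway efficiency and the core inequalities. If $ab\in L_r$, then $h_P^{ab}$ is harmonic outside $A_r$. By \eqref{eq:dirichlet}, $h_P^{ab}\cdot p^r=h_P^{ab}\cdot w$, so $p^r$ is balanced at $ab$. The loss from closing $ab$ is $\sum_{r:\,ab\in L_r}t_rp^r$, which is also balanced.

\paragraph{Uniqueness.}
Let $x$ satisfy the axioms. We show that $d=x(t)-x^P(t)$ is zero by induction on the number of positive-revenue routes. Let $\Gamma$ be the graph on $N$ whose links are those used by these routes. Its components are sub-highways, so $d$ sums to zero on each of them. For a link $e$ of $\Gamma$, the profile $t^{-e}$ has fewer positive-revenue routes, and the two rules agree there. Hence $d$ is balanced at $e$. As $d(N)=0$, this means $h_P^e\cdot d=0$. Proposition~\ref{prop:determine} gives $d=0$. The argument includes the initial case, in which $\Gamma$ has no links. \hfill$\square$

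\subsection{Proof of Theorem~\ref{thm:delete}}\label{app:delete}

\paragraph{Transfers along a tree.}
Fix a set $C$ with at least two players. For a nonempty proper subset $K$ write $K'=C\setminus K$. Call a function $\sigma$ on these subsets \emph{odd} if $\sigma(K')=-\sigma(K)$. For a tree $T$ on $C$, let $K_{ij}^T$ be the component of $T-ij$ containing $i$, and define
\begin{equation}\label{eq:transfer}
y^T(\sigma)=\sum_{ij\in T}\sigma(K^T_{ij})(\delta_i-\delta_j).
\end{equation}
Each link is counted once, and its term does not depend on the orientation. The vector $y^T(\sigma)$ has total zero and sums to $\sigma(K)$ over each set $K=K_{ij}^T$. These conditions determine it, because in a rooted tree each coordinate is the sum over a descendant set minus the sums over the descendant sets of the children.

A hierarchical outcome pays $K=K_{ij}^T$ a total of $v(K)$ if the root is in $K'$, and $v(C)-v(K')$ if the root is in $K$. Thus $x^T(v)$ pays $K$ the amount
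\begin{equation}\label{eq:side-total}
v(K)+\frac{w(K)}{w(C)}\bigl(v(C)-v(K)-v(K')\bigr).
\end{equation}
Consequently
\begin{equation}\label{eq:at-transfer}
x^T(v)=\frac{v(C)}{w(C)}\,w|_C+y^T(\sigma_v),\qquad
\sigma_v(K)=\frac{w(K')v(K)-w(K)v(K')}{w(C)},
\end{equation}
and $\sigma_v$ is odd.

\paragraph{A forest identity.}
Let $\Gamma$ be a connected graph on $C$ with $\tau$ spanning trees, and let $\Lambda=\sum_{ij\in\Gamma}(\delta_i-\delta_j)(\delta_i-\delta_j)^{\mathsf T}$ be its Laplacian. Fix distinct $a,b\in C$, not necessarily adjacent. Let $\mathcal F$ be the set of spanning forests of $\Gamma$ with two components, and let $K_F$ be the component of $F$ containing $a$. A spanning tree with a marked link corresponds to a forest $F\in\mathcal F$ with a link leaving $K_F$. Moreover, $\Lambda\ind_K$ is the sum of $\delta_i-\delta_j$ over the links with $i\in K$ and $j\notin K$. Summing \eqref{eq:transfer} therefore gives
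\begin{equation}\label{eq:forest}
\sum_{T\in\mathcal T(\Gamma)}y^T(\sigma)=\Lambda\sum_{F\in\mathcal F}\sigma(K_F)\ind_{K_F}.
\end{equation}

Let $\mathcal F_{ab}$ be the set of forests in $\mathcal F$ with $b\notin K_F$, and put $s=\sum_{F\in\mathcal F_{ab}}\ind_{K_F}$. For the odd function $\sigma(K)=\ind_K(a)-\ind_K(b)$, every $y^T(\sigma)$ equals $\delta_a-\delta_b$. So \eqref{eq:forest} contains Kirchhoff's formula
\begin{equation}\label{eq:kirchhoff}
\Lambda s=\tau(\delta_a-\delta_b).
\end{equation}
Hence $s$ is harmonic for the simple random walk outside $\{a,b\}$, with $s(b)=0$ and $s(a)>0$. If $ab$ is a link, its electrical side is $h^{ab}=s/s(a)$.

Now take the inner product of \eqref{eq:forest} with $s$. The symmetry of $\Lambda$ and \eqref{eq:kirchhoff} give, for every odd $\sigma$,
\begin{equation}\label{eq:key}
s\cdot\frac1\tau\sum_{T\in\mathcal T(\Gamma)}y^T(\sigma)=\sum_{F\in\mathcal F_{ab}}\sigma(K_F).
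\end{equation}

\paragraph{Existence.}
Component efficiency holds for each hierarchical outcome. Let $ab$ be a link in the component $C$ of $H$.

Suppose that $ab$ is a bridge separating $K$ from $K'$. It has these same sides in every spanning tree, so $K$ receives \eqref{eq:side-total} before the deletion and $v(K)$ afterwards. The loss per unit of weight is $(v(C)-v(K)-v(K'))/w(C)$ for both sides.

Otherwise, apply \eqref{eq:key} to the connected graphs $H[C]$ and $H[C]-ab$. No forest separating $a$ from $b$ contains the link $ab$. The two graphs therefore have the same set $\mathcal F_{ab}$, the same vector $s$ and the same right-hand side in \eqref{eq:key}. By \eqref{eq:at-transfer}, the loss $\ell=(\ST(v,H)-\ST(v,H-ab))|_C$ satisfies $s\cdot\ell=0$. Since also $\ell(C)=0$, both sides of \eqref{eq:balance} vanish.

\paragraph{Uniqueness.}
Let $f$ satisfy the axioms and use induction on the number of links. For a component $C$, put $d=(f(v,H)-\ST(v,H))|_C$. Component efficiency gives $d(C)=0$, which settles the case $|C|=1$. Otherwise, the induction hypothesis and component fairness give $h^e\cdot d=0$ for every link $e$ of $H[C]$. Proposition~\ref{prop:determine}, applied to the simple random walk on $H[C]$, gives $d=0$. \hfill$\square$

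\subsection{Proof of Proposition~\ref{prop:triangle}}

On cycle-free graphs all sides are electrical, so the preceding induction shows that the value is the average tree solution there. On the triangle write $\alpha_1=h^{23}(1)$, $\alpha_2=h^{31}(2)$ and $\alpha_3=h^{12}(3)$. Let the allocation of $u_{\{1,2\}}$ be $(q,1-q,0)$. Deleting the links $12$, $23$ and $31$ gives, respectively,
\[
(1/3,1/3,1/3),\qquad(2/3,1/3,0),\qquad(1/3,2/3,0).
\]
The three fairness equations are
\[
q=\frac{1+\alpha_3}{3},\qquad(1-\alpha_1)\Bigl(\frac23-q\Bigr)=0,\qquad\alpha_2\Bigl(\frac13-q\Bigr)=0.
\]
Thus $(1-\alpha_1)(1-\alpha_3)=0$ and $\alpha_2\alpha_3=0$. The other two games give the cyclic shifts of these equations. Every pair among $\alpha_1,\alpha_2,\alpha_3$ must then contain both a one and a zero, which is impossible. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lottery}}

A constant $\omega$ satisfies the property by Theorem~\ref{thm:delete}. For the converse we may assume $n\ge4$, since otherwise all trees on $N$ are isomorphic.

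Every odd $\sigma$ on the subsets of $N$ equals $\sigma_v$ for some game: take $v(N)=0$ and $v(K)=\sigma(K)$ on nonempty proper subsets. By \eqref{eq:at-transfer}, the hypothesis therefore says that the $\omega$-weighted averages of $\lambda\cdot y^T(\sigma)$ over $\mathcal T(H)$ and over $\mathcal T(H-ab)$ agree for every odd $\sigma$. This condition does not involve $w$.

\paragraph{Relations between tree weights.}
Fix a player $a$ and a tree $U$ on $N\setminus\{a\}$. Let $\psi(z)$ be the weight of the tree obtained by attaching $a$ as a leaf at $z$. Let $\theta(e)$ be the weight of the tree obtained by subdividing the link $e$ with $a$.

Take a vertex $b$ of $U$ whose neighbour set $J$ has size $k\ge2$. For $j\in J$ let $B_j$ be the component of $U-b$ containing $j$. For distinct $i,j\in J$, put
\[
M_{ij}=U-bi+ai+aj,\qquad\mu_{ij}=\omega(M_{ij}).
\]
Form $H$ from $U$ by joining $a$ to $b$ and to every member of $J$. Exchanging $a$ and $b$ is an automorphism of both $H$ and $H-ab$, and it preserves $\omega$. If $\lambda$ is a fair comparison at $ab$, then so is the vector obtained by exchanging its coordinates $a$ and $b$. Their difference is a nonzero multiple of $\delta_a-\delta_b$. We may therefore take $\lambda=\delta_a-\delta_b$.

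For $S\subseteq J$ put $K=\{a\}\cup\bigcup_{j\in S}B_j$. Let $\sigma$ equal one at $K$, minus one at $K'$ and zero elsewhere. The graphs $H[K]$ and $H[K']$ are trees, and we call their union $F$. The vector $y^T(\sigma)$ is nonzero only when $T$ is $F$ plus a link between $K$ and $K'$. For $T=F+ab$ we have $\lambda\cdot y^T(\sigma)=2$. The other such trees are the trees $T_j$, $j\in J$, obtained by adding whichever of $aj$ and $bj$ is missing from $F$. For these, $\lambda\cdot y^{T_j}(\sigma)=1$. Let $Z>Z'$ be the total weights of $\mathcal T(H)$ and $\mathcal T(H-ab)$. Equality of the two averages gives
\[
2\omega(F+ab)=\kappa\sum_{j\in J}\omega(T_j),\qquad\kappa=\frac Z{Z'}-1>0.
\]
The number $\kappa$ depends on $U$ and $b$, but not on $S$. The choices $S=\varnothing$ and $S=\{i\}$ yield
\begin{align}
2\psi(b)&=\kappa\sum_{j\in J}\psi(j),\label{eq:R0}\\
2\theta(bi)&=\kappa\Bigl(\psi(i)+\sum_{j\in J\setminus\{i\}}\mu_{ij}\Bigr)\qquad(i\in J).\label{eq:Ri}
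\end{align}
If $J=\{i,j\}$, then $M_{ij}$ is isomorphic to $U$ with a leaf attached at $j$. The two right-hand sides coincide, so $\psi(b)=\theta(bi)$. At a leaf of $U$ the corresponding equality holds by isomorphism. Hence
\begin{equation}\label{eq:low-degree}
\psi(z)=\theta(e)\quad\text{whenever $z$ has degree at most two in $U$ and $e$ is incident to $z$.}
\end{equation}

Normalize $\omega$ so that paths have weight one. We prove that $\omega=1$ by induction on the number of leaves. Let $m\ge3$ and assume that all trees on $N$ with fewer than $m$ leaves have weight one.

\paragraph{Step 1: a leaf next to a branching vertex.}
Let $T$ have $m$ leaves, one of which, $a$, is adjacent to a vertex of degree at least three. Then $U=T-a$ has $m-1$ leaves. Subdivision preserves the number of leaves, so $\theta=1$ on all links. By \eqref{eq:low-degree}, $\psi=1$ at every vertex of degree at most two.

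Let $b$ have degree $k\ge3$ in $U$. Each $M_{ij}$ has at most $m-1$ leaves, so \eqref{eq:Ri} becomes $2=\kappa(\psi(i)+k-1)$ for all $i\in J$. If one neighbour of $b$ has $\psi=1$, then $\kappa=2/k$ and all its neighbours have $\psi=1$. Equation~\eqref{eq:R0} then gives $\psi(b)=1$. The set where $\psi=1$ is thus nonempty and contains the neighbours of each of its members. It is all of $U$, and in particular $\omega(T)=1$.

\paragraph{Step 2: all trees with $m$ leaves.}
A \emph{leg} at a vertex $b$ of $T$ is a component of $T-b$ that is a path joined to $b$ at one of its ends. A \emph{fork} is a vertex of degree $k\ge3$ with $k-1$ designated legs. Its size is the total number of vertices in these legs. Every tree with at least three leaves has a fork: root it at a leaf and take a deepest vertex of degree at least three.

We show by induction on $q$ that a tree $T$ with $m$ leaves and a fork of size $q$ has weight one. If a designated leg has one vertex, Step 1 applies. Otherwise, choose two designated legs and remove the terminal leaf $a$ of the first. The resulting tree $U$ has $m$ leaves and a fork of size $q-1$ at the same vertex $b$. Let $i,i'$ be the neighbours of $b$ in the two chosen legs, and let $j_0$ be its neighbour in the undesignated component. Then $\omega(T)=\theta(bi)$. We claim that
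\begin{equation}\label{eq:same-sum}
\sum_{j\in J\setminus\{i\}}\mu_{ij}=\sum_{j\in J\setminus\{i'\}}\mu_{i'j}.
\end{equation}

Let $\iota\in\{i,i'\}$, and first take $j\notin\{\iota,j_0\}$. If $j$ is a leaf of $U$, then $M_{\iota j}$ has $m-1$ leaves. If not, $M_{\iota j}$ has $m$ leaves and a fork at $j$ with legs $\{a\}\cup B_\iota$ and $B_j\setminus\{j\}$. This fork has size $|B_\iota|+|B_j|\le q-1$. In either case $\mu_{\iota j}=1$ by one of the induction hypotheses.

It remains to compare the terms with $j=j_0$. If $k\ge4$, then $M_{\iota j_0}$ has at most $m$ leaves, and the remaining $k-2$ designated legs at $b$ form a fork of size less than $q$. So $\mu_{\iota j_0}=1$. If $k=3$, exchanging $a$ and $b$ is an isomorphism between $M_{ij_0}$ and $M_{i'j_0}$. This proves \eqref{eq:same-sum}.

Call the common sum $\Sigma$. The vertices $i$ and $i'$ have degree at most two in $U$, so \eqref{eq:Ri} and \eqref{eq:low-degree} give
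\[
(2-\kappa)\,\theta(bi)=\kappa\Sigma=(2-\kappa)\,\theta(bi').
\]
Since $\kappa\Sigma>0$, we obtain $\theta(bi)=\theta(bi')$. Thus moving a vertex from the first leg of $T$ to the second preserves the weight. It also preserves the number of leaves and the size of the fork. Repeat this move until the first leg has one vertex, and apply Step 1. This completes both inductions. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sides}}

We begin with a consequence of uniqueness that is also used for Theorem~\ref{thm:classify}.

\begin{lemma}\label{lem:single}
Suppose that exactly one rule satisfies sub-highway efficiency and toll component fairness for given $H$, $\R$, $w$ and sides. For every $r\in\R$, the functions $\ind_N$ and $h^e$, $e\in L_r$, restricted to $A_r$, span $\mathbb R^{A_r}$. The allocation of a unit toll on $r$ is the unique vector $p$ supported on $A_r$ with
\begin{equation}\label{eq:single}
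p(A_r)=1,\qquad h^e\cdot p=h^e\cdot w\quad(e\in L_r).
\end{equation}
\end{lemma}

\begin{proof}
If the functions do not span, some $d\ne0$ supported on $A_r$ is orthogonal to all of them. Consider the rule $x(t)+t_rd$. When $t_r>0$, each sub-highway contains $A_r$ or is disjoint from it, so sub-highway efficiency is preserved. The additional loss from closing $e$ is $t_rd$ if $e\in L_r$ and zero otherwise, and it is balanced in both cases. This contradicts uniqueness.

All singletons are sub-highways of the zero profile, so $x(0)=0$. With a unit toll on $r$, the set $A_r$ and the singletons outside it are sub-highways. Closing a link of $r$ produces the zero profile. The axioms therefore give \eqref{eq:single}, and the spanning property shows that its solution is unique.
\end{proof}

If the sides are electrical, the rules are SHS by Theorem~\ref{thm:cancel}. The probabilities $\eta^A$ of the simple random walk depend only on links with an end outside $A$ and are invariant under automorphisms preserving $A$. Hence both axioms hold.

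Conversely, assume the two axioms. Let $r$ be a simple route with segment set $A$, where $|A|\ge2$, and write $p=p(H,w,r)$.

\paragraph{Interior segments.}
If $i\in A$ has no neighbour outside $A$, then $p_i=w_i$. To see this, replace the links inside $A$ by a path through $A$ that ends at $i$, and use that path as the route. The graph remains connected, and $p$ is unchanged by independence of internal links. Now $i$ is a leaf. Its link is a bridge with side $\delta_i$, so \eqref{eq:single} gives $p_i=w_i$.

\paragraph{All simple routes.}
We prove, simultaneously for all $H$ and $w$, that
\begin{equation}\label{eq:claim}
p=\sum_zw_z\,\eta^A(z,\cdot),
\end{equation}
where $\eta$ refers to the simple random walk on $H$. We use downward induction on $|A|$. For $A=N$ every segment is interior and the claim holds.

Let $A\ne N$. Adding links inside $A$ affects neither side of \eqref{eq:claim}, so we may assume that $A$ is a clique. Let $Y\ne\varnothing$ be the set of vertices outside $A$ that have a neighbour in $A$. Fix $e\in L_r$ and $y\in Y$. A clique has a Hamiltonian path starting at any given vertex and containing any given link. There is therefore a simple route with segment set $A\cup\{y\}$ that uses $e$. The induction hypothesis and \eqref{eq:single} give
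\[
\sum_zw_z\sum_i\eta^{A\cup\{y\}}(z,i)\,h^e(i)=\sum_zw_zh^e(z)
\]
for every $w$. The sides do not depend on $w$, so the coefficients of each $w_z$ agree. By \eqref{eq:dirichlet}, $h^e$ is harmonic outside $A\cup\{y\}$.

If $|Y|\ge2$, two different choices of $y$ show that $h^e$ is harmonic outside $A$. The right-hand side of \eqref{eq:claim} then solves \eqref{eq:single}, and so equals $p$.

If $Y=\{y\}$, a walk started outside $A$ first meets $A\cup\{y\}$ at $y$. Hence $h^e$ equals $h^e(y)$ throughout $N\setminus A$. The vector
\[
\nu=\frac{p|_A-w|_A}{w(N\setminus A)}
\]
then satisfies $\nu(A)=1$ and $h^e|_A\cdot\nu=h^e(y)$ for all $e\in L_r$. By Lemma~\ref{lem:single} these equations determine $\nu$, and they do not involve $w$. The result on interior segments shows that $\nu$ is supported on the neighbours of $y$. Any two neighbours of $y$ in $A$ have the same other neighbours, so symmetry at equal weights shows that $\nu$ is uniform on them. This is also the distribution $\eta^A(z,\cdot)$ for every $z\notin A$. Thus \eqref{eq:claim} holds.

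\paragraph{The sides.}
For the route consisting of one link $ab$, equations \eqref{eq:single} and \eqref{eq:claim} give
\[
h^{ab}\cdot w=p_a=\sum_zw_z\,\eta^{\{a,b\}}(z,a)
\]
for every $w$. Hence $h^{ab}$ is the electrical side. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:classify} and Corollary~\ref{cor:hamilton}}

A 2-connected graph has no bridge, so every chain is compatible and gives a viable system by Theorem~\ref{thm:cancel}.

Conversely, let $h$ be viable and fix $z$. The graph $H-z$ is a route. By nonnegativity, $p(H,w,H-z)$ is a probability vector on $N\setminus\{z\}$. Let $w$ tend to $\delta_z$ along a sequence for which these vectors converge, and call the limit $P(z,\cdot)$. Passing to the limit in \eqref{eq:single} gives
\begin{equation}\label{eq:harmonic}
h^e(z)=\sum_yP(z,y)\,h^e(y)\qquad\text{for every link $e$ not incident to $z$.}
\end{equation}
This defines a stochastic matrix with zero diagonal.

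To prove irreducibility, let $C$ be a closed communicating class of $P$. It has at least two members because the diagonal is zero. Suppose that $C\ne N$. By 2-connectivity, a component of $H-C$ is adjacent to two distinct vertices $c,c'\in C$. Take a path from $c$ to $c'$ through that component and extend it to a spanning tree $T$. The forest $T[C]$ does not connect $c$ to $c'$, so it has at most $|C|-2$ links.

Every other link $e$ of $T$ has at most one end in $C$. By \eqref{eq:harmonic}, $h^e|_C$ is harmonic for the irreducible restriction of $P$ to $C$ at all but at most one state. It is therefore constant. Thus the restrictions to $C$ of $\ind_N$ and the functions $h^e$, $e\in T$, span a space of dimension at most $|C|-1$. This contradicts Lemma~\ref{lem:single} for the route $T$.

Hence $P$ is a chain, and \eqref{eq:harmonic} gives $h^{ab}=h_P^{ab}$. The rule is $x^P$ by Theorem~\ref{thm:cancel}. Evaluating \eqref{eq:first-entry} on the routes $H$ and $H-z$ gives \eqref{eq:identify}, which also shows that $P$ is unique.

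For the corollary, suppose that the viable sides $h_P$ are indicators of connected sets. Assume that $P(z,y)>0$ and $P(z,y')>0$ with $y\ne y'$. Since all side values are zero or one, \eqref{eq:harmonic} gives $h^e(y)=h^e(z)=h^e(y')$ for every link $e$ of $H-z$. This contradicts the spanning property for the route $H-z$. So $P$ is deterministic and, being irreducible, moves around a cyclic order of $N$.

At a link $ab$, the side of $b$ is the arc of this order that starts just after $a$ and ends at $b$. Given $b$, choose for $a$ the neighbour of $b$ in $H$ that most closely precedes it. The arc then contains no neighbour of $b$. As it is connected, it equals $\{b\}$. Every vertex is therefore adjacent to its predecessor, and the cyclic order is a Hamiltonian cycle. Conversely, the chain that moves around a Hamiltonian cycle gives viable sides that are arcs of the cycle, and these are connected. \hfill$\square$

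\section{Logical independence of the axioms}\label{app:independence}

\subsection{The two characterizations}

The zero rule satisfies toll component fairness and violates sub-highway efficiency. Equal division of each toll satisfies sub-highway efficiency. It violates toll component fairness on a line of three equally weighted segments with a unit toll on the first two, where the average losses are $1/2$ and $1/4$. The zero value and the Myerson value play the same roles in Theorem~\ref{thm:delete}.

\subsection{The selection of the sides}

In the first two tests the chain moves along links, so Theorem~\ref{thm:cancel} supplies the unique rule required in Theorem~\ref{thm:sides}.

\paragraph{Symmetry.}
Fix positive numbers $c_{ij}=c_{ji}$, and move from $i$ to a neighbour $j$ with probability proportional to $c_{ij}$. Independence of internal links holds. If $c_{31}\ne c_{32}$, then $h^{12}(3)\ne1/2$ on the triangle, so the sides are not electrical.

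\paragraph{Independence of internal links.}
Move to a neighbour with probability proportional to its degree. Symmetry holds. On the triangle $123$ with a leaf attached at $1$, we have $h^{12}(3)=3/5$, whereas the electrical value is $1/2$.

\paragraph{The requirement at bridges.}
Suppose that the sides of a bridge were not required to be its two components. The chain that jumps uniformly to another segment would then be compatible with every graph. Its first-entry rule satisfies all the remaining hypotheses and differs from SHS on a line.

\end{document}
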